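# The Complexity of Landslide Victories in Sequential Primary Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Cleveland, de Keijzer and Polukarov proved that it is PSPACE-complete to decide whether a strategic voter can make her favourite win after a sequence of primaries. In their hard instances the favourite wins by one vote. We determine how large this margin can be made. We keep the setting of their reduction: first-past-the-post, general-election voters who follow preference lists, no participation costs, and a single favourite.

Suppose we are promised that the voter either can force a lead of a $\mu$ fraction of the electorate or cannot force any lead. For every constant $\mu<1/2$ the problem remains PSPACE-complete, with party sizes bounded by a constant depending on $\mu$. For every constant $\mu>1/2$ it lies in nondeterministic quasi-polynomial time, so $1/2$ is optimal unless that class contains PSPACE. For vote shares we obtain a full dichotomy. For constants $0<\beta<\alpha<1$, distinguishing a guaranteed share of at least $\alpha$ from one below $\beta$ is NP-complete if $\beta\le 2\alpha-1$ and PSPACE-complete otherwise.

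**Keywords:** Computational social choice; Primary elections; Margin of victory; Hardness of approximation; PSPACE-completeness

## 1 Introduction

A candidate's fate can depend on nominees who have no chance of winning. In the 2002 French presidential election, the left's vote was spread over many candidates, and Lionel Jospin missed the run-off by less than one percentage point. A voter who influences other parties' primaries can therefore help her favourite by deciding whose supporters are drawn away.

Cleveland, de Keijzer and Polukarov [1] show that such planning is PSPACE-complete when primaries are held one after another, and they suggest that this hardness may shield elections from manipulation. Their reduction, however, needs an exact count of the electorate, whereas real manipulators rely on polls. A manipulator who wants only a comfortable victory might face a much easier problem.

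**Our contribution.** For list-based electorates, zero costs and a single favourite, we:

- formulate margin and vote-share versions of the problem (Sections 3 and 4);
- show that if the favourite can be guaranteed a constant share above $1/2$, then victory has a certificate of quasi-polynomial size (Section 4);
- prove PSPACE-hardness of distinguishing a forced lead of $1/2-\varepsilon$ from a forced defeat with share at most $\varepsilon$, for every constant $\varepsilon>0$ (Section 5).

Thus a promised lead of 49 percentage points leaves the problem PSPACE-complete. A promised lead of 51 points does not, barring a collapse of complexity classes.

**Complexity overview.** Our problems are promise problems. One lies in a class if some language of that class contains all its yes-instances and none of its no-instances. NQP denotes nondeterministic time $2^{\mathrm{polylog}}$. All reductions run in deterministic polynomial time.

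## 2 Related Work

The closest work is [1], whose problem SeqDS-$\ge U$ asks whether a voter can guarantee a given utility in sequential primaries. The complexity of simultaneous nomination was introduced by Faliszewski et al. [2]; see [3] for recent results. Other sequential voting problems are PSPACE-complete, including online candidate control [4] and equilibrium winner determination with restricted ballots [5]. These results concern exact outcomes and make no promise about margins.

PSPACE-hardness of approximation originates in the probabilistically checkable debates of Condon et al. [6], later shortened by Drucker [7]. These supply some constant gap, whereas we need the optimal one. Bishop and Dodis [8] construct interactive proofs that tolerate corruption of a constant fraction of the communication. Our reduction also needs a proof system that survives many unfavourable challenges.

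The votes lost by the favourite form a coverage function, so our problem is an alternating min–max coverage game. Mualem et al. [9] study submodular min–max problems with one alternation. Hirahara and Ohsaka [10] prove a tight factor-two PSPACE-hardness result for set cover reconfiguration, a one-player problem with possibly exponentially long solutions. Mossel and Umans [11] found a similar drop between complexity classes, at factor two, for approximating the VC dimension.

We borrow several techniques. The upper bounds use the greedy analysis of Fisher, Nemhauser and Wolsey [12] and exponential weights [13]. The lower bound uses arithmetisation [14], PCPs of proximity [15], parallel repetition [16], and the Lund–Yannakakis idea of converting two-prover games into covering problems [17].

## 3 Preliminaries

### 3.1 Voting Framework

The set $A$ of $m\ge2$ politicians is partitioned into parties $A_1,\dots,A_p$, which hold primaries in this order. As in the reduction of [1], each primary is *controlled* by one of two strategic voters, $i^\star$ or her adversary $v_a$. The controller sees the earlier nominees and selects the next one. Strategies are pure and participation is free. The nominees form a *slate* $c=(c_1,\dots,c_p)$. The favourite $w$ of $i^\star$ is the only member of its party.

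The general election (GE) has $n$ further voters. Each has a list ordering $A\cup\{0\}$ and votes for the first nominee on it, abstaining if $0$ comes first. Only these $n$ ballots are counted. Our lower bounds have gaps linear in $n$, so two more ballots would not affect them.

**Remark.** Single controllers also cover cost-free primaries with fixed background ballots in which both sides vote. In such a primary $i^\star$ may as well support the background leader, because any nominee her opponents can obtain against that ballot can be obtained against every ballot. The primary is then effectively controlled by $v_a$.

### 3.2 Vote Share and Margin

A nominee's *share* is its number of votes divided by $n$. The *margin* is the share of $w$ minus the largest other share. Let $\mathrm{sh}^*$ and $\mathrm{mar}^*$ be the largest share and margin that $i^\star$ can guarantee for $w$ against every strategy of $v_a$.

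For a set $X$ of GE voters, put $\lambda(X)=|X|/n$. Let $N(a)$ be the set of voters who list $a$ before $w$. After $k$ stages, the *lost set* is
$$C_k=N(0)\cup N(c_1)\cup\dots\cup N(c_k).$$
The share of $w$ is $1-\lambda(C_p)$. Any other nominee $a$ has share at most $\lambda(N(a))$.

#### Toy Example: Copying the Adversary

For $t=1,\dots,T$, first $v_a$ chooses from $\{a_t^0,a_t^1\}$ and then $i^\star$ chooses from $\{d_t^0,d_t^1\}$. For each $t$ and each bit $b$, one voter has a list beginning $(a_t^b,d_t^b,w)$.

By copying each choice, $i^\star$ secures margin $1/2-1/(2T)$. If she commits in advance, $v_a$ makes the opposite choices and $w$ receives no votes.

## 4 Computational Questions Over Landslides

Fix rational constants $0<\mu<1$ and $0<\beta<\alpha<1$.

> **Question 1 (Landslide-$\mu$).**
> *Instance:* An election as in Section 3.
> *Task:* Distinguish $\mathrm{mar}^*\ge\mu$ (yes) from $\mathrm{mar}^*\le0$ (no).

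> **Question 2 (Share-$(\alpha,\beta)$).**
> *Instance:* An election as in Section 3.
> *Task:* Distinguish $\mathrm{sh}^*\ge\alpha$ (yes) from $\mathrm{sh}^*<\beta$ (no).

**Theorem 1 (Margins).** *Landslide-$\mu$ is:*

1. *PSPACE-complete if $\mu<1/2$, even with party sizes bounded by a constant depending on $\mu$;*
2. *NP-hard and in NQP if $\mu>1/2$;*
3. *NP-complete if $\mu>2/3$.*

**Theorem 2 (Shares).** *Share-$(\alpha,\beta)$ is NP-complete if $\beta\le2\alpha-1$, and PSPACE-complete otherwise.*

Tie-breaking is irrelevant to Theorem 1: our certificates prove a strict lead, and in our hard no-instances $w$ can be strictly defeated. This section proves the upper bounds, and Section 5.4 completes both proofs.

### 4.1 Certificates from Commitment

Call a slate *greedy* if, at each stage $k$ controlled by $v_a$, the nominee $c_k$ maximises $\lambda(N(a)\setminus C_{k-1})$ over $a\in A_k$.

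**Proposition 3.** *If $\mathrm{sh}^*\ge\alpha$, some greedy slate gives $w$ share at least $\alpha$. If such a slate exists, then $\mathrm{sh}^*\ge2\alpha-1$ and $\mathrm{mar}^*\ge3\alpha-2$.*

*Proof.* For the first claim, let $i^\star$ play optimally against a greedy adversary.

For the second, let $i^\star$ commit to her nominees in the given slate, whose lost sets are $C_k$. Suppose $v_a$ chooses $a_k$ at each of its stages $k$. The loss outside $C_p$ is at most
$$\sum_k\lambda(N(a_k)\setminus C_{k-1})\le\sum_k\lambda(C_k\setminus C_{k-1})\le1-\alpha .$$
So $w$ has share at least $2\alpha-1$.

The nominees of $i^\star$ satisfy $N(c_k)\subseteq C_p$. Those of $v_a$ satisfy $\lambda(N(a_k)\cup C_{k-1})\le\lambda(C_k)$ by greediness. Every rival therefore has share at most $1-\alpha$. ∎

### 4.2 Certificates from Limited Conditioning

To lower the threshold from $2/3$ to $1/2$, we must avoid counting the strongest rival's supporters among both the real and the simulated losses. That rival is not known in advance, so we use online learning.

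**Proposition 4.** *Fix $\alpha,\varepsilon\in(0,1)$. There is a nondeterministic algorithm, running in time $2^{O(\log^3(m+n))}$, that accepts if $\mathrm{sh}^*\ge\alpha$ and accepts only if $\mathrm{mar}^*\ge2\alpha-1-5\varepsilon$.*

*Proof.* Set $1/\eta=\lceil54\varepsilon^{-2}\ln m\rceil$, $H=2/\eta+1$ and $q=\lceil\varepsilon^{-2}\ln(2n)\rceil$. For a distribution $\pi$ on $A$, define
$$\omega_\pi(X)=\mathbb E_{a\sim\pi}\,\lambda(X\setminus N(a)).$$
Call a distribution *sparse* if it is uniform on a multiset of $q$ politicians. By Hoeffding's inequality and a union bound over voters, every $\pi$ has a sparse approximation $\tilde\pi$ such that
$$|\omega_\pi(X)-\omega_{\tilde\pi}(X)|\le\varepsilon\lambda(X)\quad\text{for all }X.\tag{1}$$

**Scripts.** Given the current lost set $C$, call $a$ *light* if $\lambda(N(a)\setminus C)\le\eta$. A *script* divides the stages into at most $H$ consecutive phases. For each phase it specifies a sparse $\tilde\pi$, and it may prescribe the adversary's nominee at the last stage of the phase.

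At its unprescribed stages, the scripted adversary chooses the first light politician maximising $\omega_{\tilde\pi}(N(a)\setminus C)$ among the light ones. If none is light, it chooses the first politician. There are $2^{O(\log^3(m+n))}$ scripts.

**Algorithm.** Guess a table assigning moves of $i^\star$ to histories. Accept if, against every script, the table is defined throughout the play and gives $w$ share at least $\alpha$. If $\mathrm{sh}^*\ge\alpha$, an optimal strategy restricted to these plays is such a table.

**A real strategy.** Given an accepted table, $i^\star$ maintains an imagined play with lost set $C$. At her own stages she applies the table to the imagined history and makes that move in both plays. In phase $h$ she uses a distribution $\pi_h$, specified below, and its sparse approximation $\tilde\pi_h$. When $v_a$ really nominates $a_k$, she proceeds as follows.

- If $a_k$ is not light, she copies it into the imagined play and ends the phase.
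- Otherwise she imagines the scripted choice $a'_k$. Let $Y_k=N(a'_k)\setminus C$, and let $X_k$ be $N(a_k)\setminus C$ with all earlier sets $X_j$ removed. She ends the phase once its total of $\lambda(X_k)+\lambda(Y_k)$ reaches $\eta$.

The sets $X_k$ are disjoint, as are the increments of $C$. Each ended phase uses at least $\eta$ of their combined measure, which is at most $2$. Hence there are at most $H$ phases. The imagined history is always a prefix of a play against some script, so the table is defined on it.

**Choosing $\pi_h$.** For $a\in A$, let
$$\Delta_h(a)=\sum_{k}\bigl(\lambda(X_k\setminus N(a))-\lambda(Y_k\setminus N(a))\bigr)\in[-3\eta,3\eta],$$
where $k$ runs over the light adversarial moves of phase $h$. Exponential weights [13, Theorem 2.2] chooses each $\pi_h$ from the earlier phases so that, for every $a$,
$$\sum_h\Delta_h(a)\le\sum_h\mathbb E_{\pi_h}\Delta_h+6\eta\sqrt{(H\ln m)/2}.$$
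The last term is at most $\varepsilon$, because $H\le3/\eta$. The scripted choice ensures $\omega_{\tilde\pi_h}(X_k)\le\omega_{\tilde\pi_h}(Y_k)$, so (1) gives $\sum_h\mathbb E_{\pi_h}\Delta_h\le2\varepsilon$. Writing $X=\bigcup_kX_k$, the final imagined lost set $C$ therefore satisfies
$$\lambda(X\setminus N(a))\le\lambda(C\setminus N(a))+3\varepsilon\quad\text{for all }a.\tag{2}$$

**Correctness.** The real lost set lies in $C\cup X$, and every real nominee $a$ has $\lambda(N(a)\setminus C)\le\eta$. By (2),
$$\begin{aligned}\lambda(C\cup X)+\lambda(N(a))&\le\lambda(C)+\lambda(X\setminus N(a))+\lambda(C\cap N(a))+2\eta\\&\le2\lambda(C)+5\varepsilon .\end{aligned}$$
Since $\lambda(C)\le1-\alpha$, the margin is at least $2\alpha-1-5\varepsilon$. ∎

**Takeaway.** A voter who can guarantee a constant share above $1/2$ can win while revising her picture of the adversary only $O(\log m)$ times.

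## 5 Complexity Below One Half: Copying vs. Rewriting

**Theorem 5.** *For every $\varepsilon>0$, a quantified Boolean formula $\Phi$ can be transformed in polynomial time into an election, with party sizes bounded by a constant depending on $\varepsilon$, such that:*

- *if $\Phi$ is true, then $\mathrm{mar}^*\ge1/2-\varepsilon$;*
- *if $\Phi$ is false, then $v_a$ can make $w$ lose strictly, with share at most $\varepsilon$.*

We extend the toy example. To copy the adversary's bits, $i^\star$ must also submit transcripts of an interactive proof of $\Phi$ in which those bits are the challenges. If $\Phi$ is true, one growing transcript suffices. If $\Phi$ is false, she can keep rewriting the transcript, which will cost votes. Otherwise her bits become predictable, and the adversary plays their opposites.

### 5.1 A Proof System with Few Useful Challenges

We use the arithmetisation underlying IP = PSPACE [14]. It associates with $\Phi$ multivariate polynomials $f_0,\dots,f_r$ over $\mathbb F_2$ of total degree at most $D$. Here $r,D\ge1$ are polynomially bounded, and $r$ is at least the number of quantifiers. The polynomials have three properties:

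- $f_0$ is the constant truth value of $\Phi$;
- $f_r$ can be evaluated efficiently;
- for $i<r$, the value $f_i(u)$ is efficiently computable from $u$ and the values of $f_{i+1}$ at two efficiently computable points, the *children* of $u$.

Efficiency means time polynomial in $|\Phi|$ and $\ell$ when working over $\mathbb F_{2^\ell}$. This field can be constructed deterministically in polynomial time [18].

We batch claims along curves in the usual way, but never discard a claim.

**Lemma 6.** *Let $2^\ell\ge2M$ and $d=2MDr$. There is an $M$-step protocol, verifiable in time $\mathrm{poly}(|\Phi|,M,\ell)$, in which each step is a prover message $x$ followed by a challenge $\xi\in\{0,1\}^\ell$. Each message determines a set $\mathrm{Bad}(x)$ of at most $d$ challenges, and:*

1. *if $\Phi$ is true, some prover strategy is accepted for all challenges;*
2. *if $\Phi$ is false, every accepted transcript has $\xi\in\mathrm{Bad}(x)$ in all but at most $r$ steps.*

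*Proof.* Identify challenges with $\mathbb F_{2^\ell}$. The verifier keeps, in layer $i$, claims of the form $f_i(u)=v$. Initially the only claim is $f_0(0)=1$.

A message gives, for each $i<r$, a curve $\gamma_i$ of degree below $2M$ and a univariate polynomial $g_i$ of degree at most $2MD$. For each layer $i<r$ that holds $k\ge1$ claims at the start of the step, the verifier does the following:

- it checks that $\gamma_i$ maps the first $2k$ field elements to the children of the claimed points;
- it checks that the values of $g_i$ there, treated as values of $f_{i+1}$, yield those claims;
- after the challenge, it adds the claim $f_{i+1}(\gamma_i(\xi))=g_i(\xi)$ to layer $i+1$.

No layer ever exceeds $M$ claims. At the end the verifier checks layer $r$ directly.

If $\Phi$ is true, the prover interpolates $\gamma_i$ and sends $g_i=f_{i+1}\circ\gamma_i$. All claims are then true and all checks pass.

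Let $\mathrm{Bad}(x)$ consist of the roots of the nonzero polynomials among $g_i-f_{i+1}\circ\gamma_i$. There are at most $d$ such roots. Suppose $\Phi$ is false, and follow the deepest layer $i$ holding a false claim in an accepted transcript. This index starts at $0$, never decreases, and never reaches $r$. The checks force $g_i\ne f_{i+1}\circ\gamma_i$, so each challenge outside $\mathrm{Bad}(x)$ increases the index. ∎

### 5.2 The Rewriting Game

Fix an integer $J\ge1$, and put
$$M=2J^2r,\qquad G=2J^2(2\lceil\log_2d\rceil+1),\qquad T=(MG)^J.$$
For $0\le j\le J$, divide the times $1,\dots,T$ into consecutive *level-$j$ blocks* of length $(MG)^j$. Divide each block of level $j\ge1$ into $M$ *steps*, each consisting of $G$ blocks of level $j-1$. Every block of level at least $1$ hosts its own run of Lemma 6, with $\ell$ equal to its step length.

A *record* of length $t$ is a sequence $z=(x_1,b_1,\dots,x_t,b_t)$. Here $b_s$ is a bit, and $x_s$ contains one message for each step that begins at time $s$. The challenge of a step is the string of bits at its times. A record is *valid* if all its completed runs are accepted. Write $z|s$ for the prefix of length $s$.

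The game proceeds as follows. At time $t$, the adversary announces a bit $y_t$. Then, for each block $B$ ending at $t$, the voter submits a valid record $z_B$ of length $t$.

Each time $t$ lies in $J+1$ blocks. Let $k_t$ be the number of distinct prefixes $z_B|t$ among them. Call $t$ *saved* if all these records have $b_t=y_t$.

**Lemma 7.** *If $\Phi$ is true, the voter can make all submissions prefixes of one record with bits $y_1,\dots,y_T$. If $\Phi$ is false, the adversary can ensure that every completed play has at most*
$$\frac2J\Bigl(T+\sum_tk_t\Bigr)$$
*saved times.*

*Proof.* If $\Phi$ is true, the voter copies the bits and follows the honest prover in every run. Assume from now on that $\Phi$ is false.

**Strategy.** Let $B$ have level $j<J$, and consider the step of the level-$(j+1)$ run that contains it. Suppose $B$ is not first in this step. Let $B^-$ be the preceding level-$j$ block, and put $s=\min B^-$.

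For a record $z$ of length at least $s$, let $x$ be its message for this step. The *candidates* are the members of $\mathrm{Bad}(x)$ that agree with $z$ at the step's times up to $s$. Let $\mathrm{guess}(z,B)$ be their most frequent restriction to $B$, with ties broken lexicographically, or all zeros if there are no candidates. This depends only on $z|s$.

The *forecast* for $B$ is $\mathrm{guess}(z_{B^-},B)$, which is known before $B$ begins. Blocks that are first in their step receive the all-zero forecast. At time $t$ there are $J$ forecast bits, and the adversary chooses $y_t$ to differ from at least half of them.

**Misjudged blocks.** Call a block $B$ of level below $J$ *misjudged* if it is first in its step, or if, for some block $B'\supsetneq B$, the bits of $z_{B'}$ on $B$ differ from $\mathrm{guess}(z_{B'},B)$.

Fix a level $j$ and a block $B'$ of higher level. Consider a step of a level-$(j+1)$ run inside $B'$ whose challenge in $z_{B'}$ lies in $\mathrm{Bad}(x)$. Let $B_1,\dots,B_G$ be its blocks. Let $n_g$ count the members of $\mathrm{Bad}(x)$ that agree with $z_{B'}$ up to time $\min B_g$, and put $n_{G+1}=1$. Then $d\ge n_1\ge\dots\ge n_{G+1}=1$.

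A wrong guess for $B_{g+1}$ implies $n_{g+2}\le n_g/2$. Treating odd and even $g$ separately, the step has at most $2\log_2d$ wrong guesses. Since $z_{B'}$ is valid, Lemma 6 shows that the fraction of level-$j$ blocks in $B'$ that are first in their step or wrongly guessed from $z_{B'}$ is at most
$$\frac rM+\frac{2\log_2d+1}G\le\frac1{J^2}.$$
There are at most $J^2$ pairs of levels, so misjudged blocks have total length at most $T$.

**Abandoned blocks.** Call a block $B$ of level below $J$ *abandoned* if $z_B|\min B\ne z_{B'}|\min B$ for every block $B'\supsetneq B$. Abandoned blocks containing $t$ have pairwise distinct prefixes $z_B|t$. Their total length is therefore at most $\sum_tk_t$.

**Counting.** Let $t$ be saved, and let $B\ni t$ have a forecast that differs from $y_t$ at $t$. We claim that $B$ is misjudged or $B^-$ is abandoned.

Otherwise, some $B'\supsetneq B^-$ has $z_{B'}|s=z_{B^-}|s$, where $s=\min B^-$. This block also contains $B$. The forecast then equals $\mathrm{guess}(z_{B'},B)$, which equals the bits of $z_{B'}$ on $B$. Since $t$ is saved, its bit at $t$ is $y_t$, a contradiction.

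Each saved time has at least $J/2$ such blocks $B$. The map $B\mapsto B^-$ is injective and preserves length, so the bound follows. ∎

### 5.3 Submitting Records Through Primaries

We label politicians with *tokens*. A token is a pair consisting of a *slot* and a symbol from that slot's alphabet. Given the nominees, the *load* of a slot is the number of distinct tokens of that slot that they carry.

We use two published results.

**PCPs of proximity [15].** Fix a finite alphabet $\Gamma$ with $|\Gamma|\ge2$, and fix $\eta>0$. There are constants $\tau$ and $\rho>0$ with the following property. From a nondeterministic circuit accepting $S\subseteq\Gamma^I$, one can construct in polynomial time a list of $\tau$-ary constraints over $\Gamma$, on main variables indexed by $I$ and on auxiliary variables, such that:

- every $u\in S$ extends to a satisfying assignment;
- an assignment whose main part differs from every $u\in S$ in more than $\eta|I|$ places violates at least a $\rho$ fraction of the constraints.

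Both $\tau$ and the number of constraints may be taken to be powers of two. This follows from the usual Boolean statement: take as input the witness together with enough copies of $u$ to fill half the input, have the circuit check that the copies agree, and then identify the copies.

**Parallel repetition [16].** If a two-prover one-round game has value at most $1-\gamma$, its $R$-fold repetition has value at most $\theta^R$. Here $\theta<1$ depends only on $\gamma>0$ and the sizes of the answer sets.

**Lemma 8.** *Fix $\Gamma$ and $\eta\in(0,1)$. There is a constant integer $\kappa\ge|\Gamma|$ such that, from a nondeterministic circuit accepting $S\subseteq\Gamma^I$, one can construct in polynomial time parties of size at most $\kappa$ and a distribution $\nu$ on new auxiliary slots. Auxiliary alphabets have size at most $\kappa$. Each politician carries auxiliary tokens and at most $\kappa$ main tokens from $I\times\Gamma$. Moreover:*

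1. *for each $u\in S$, some choice of nominees carries only main tokens of the form $(i,u_i)$ and gives every auxiliary slot load at most $1$;*
2. *if a choice of nominees has expected load at most $1/\eta$ under $\nu$, then for some $u\in S$ it carries $(i,u_i)$ for all but at most $\eta|I|$ indices $i$.*

*The probabilities of $\nu$ have a common denominator that is a polynomially bounded power of two.*

*Proof.* Take the constraints above and a large constant $R$. For each $R$-tuple of constraints, create a party. Its politicians are the $R$-tuples consisting of one satisfying local assignment for each constraint.

The auxiliary slots are the $R$-tuples of variables, with alphabet $\Gamma^R$. A politician carries a main token for each value it assigns to a main variable. For each way of selecting one variable from each of its constraints, it also carries the auxiliary token recording their values. The distribution $\nu$ picks $R$ random constraints and a random position in each. Finally, for each $i\in I$, add a party whose $|\Gamma|$ politicians each carry a different single token of slot $i$.

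If some constraint has no satisfying assignment, then $S=\emptyset$. In that case we instead output one politician carrying more than $1/\eta$ tokens of a single auxiliary slot, and both claims hold vacuously.

For (1), nominate according to a satisfying extension of $u$.

For (2), let $\Lambda_i\ne\emptyset$ be the set of symbols carried at main slot $i$, and suppose that no suitable $u$ exists. Consider the following game. The first prover receives a random constraint and must satisfy it, giving each main variable $i$ a value in $\Lambda_i$. The second receives the variable at a random position of that constraint and must report the same value.

We may assume that the second prover's main values lie in the sets $\Lambda_i$, since other answers always lose. Its assignment then violates at least a $\rho$ fraction of the constraints. So the game has value at most $1-\rho/\tau$. Choose $R$, depending only on $\Gamma$ and $\eta$, so that the repeated game has value below $\eta$.

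Now let the first prover answer with the nominees, and let the second pick a uniformly random carried token of its slot. They win with probability at least
$$\mathbb E_\nu[1/\mathrm{load}]\ge1/\mathbb E_\nu[\mathrm{load}]\ge\eta,$$
a contradiction. ∎

Next we make high loads cost votes. Fix $\delta\le1/10$ with $1/\delta$ an integer, and put $K=(2/\delta)\ln(1/\delta)$.

Consider a distribution on slots whose alphabets have size at most $\kappa$. A *probe* is a random set of tokens formed by drawing $\kappa$ slots independently. For each draw, every token of the drawn slot is included independently with probability $\delta/\kappa$. The nominees *hit* the probe if they carry one of its tokens.

**Lemma 9.** *If every load is at most $1$, the probe is hit with probability at most $\delta$. If the expected load is at least $K$, it is missed with probability at most $\delta$.*

*Proof.* The first claim is a union bound. For the second, $(1-\delta/\kappa)^L\le1-\delta L/(2\kappa)$ whenever $0\le L\le\kappa$. The probability of a miss is therefore at most $(1-\delta K/(2\kappa))^\kappa\le e^{-\delta K/2}=\delta$. ∎

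### 5.4 The Election

*Proof of Theorem 5.* Choose $\delta\le\varepsilon/4$ and $K$ as above. Set
$$J=\lceil4(K+1)/\delta\rceil,\qquad\eta=\frac{\delta}{(J+1)(2K+1)},$$
and form the rewriting game with this $J$.

Let $h$ be a polynomial-time code of length $Q$, over a constant alphabet $\Gamma_0$, under which distinct records of equal length agree in at most $Q/(J+1)^2$ positions. To obtain one, pad all records to a common length, apply a Justesen code [19], and list all tuples of its bits of a sufficiently large constant length.

Put $\Gamma=\{0,1\}\times\Gamma_0$, and let $\kappa$ be given by Lemma 8. By adding dummy quantifiers, we may assume $T\ge\kappa/\delta$.

**Slots.** The main slots are the pairs $(t,e)\in[T]\times[Q]$. A record $z$ *prescribes* the symbol $(b_t,h(z|t)_e)$ at slot $(t,e)$.

For each block $B$, let $S_B$ be the set of words on $B\times[Q]$ prescribed by valid records of length $\max B$. A nondeterministic circuit accepts $S_B$ by guessing the record. Apply Lemma 8 to obtain parties for $B$ and a distribution $\nu_B$. Main slots are shared between blocks, while each block has its own auxiliary slots.

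Probes use the following distribution. With probability $1/2$, draw a uniform main slot. Otherwise draw a uniform level, a uniform block $B$ of that level, and a slot from $\nu_B$.

**Politicians and control.** Begin with singleton parties $\{w\}$ and $\{\bar w\}$. At each time $t$, the adversary controls a party $\{a_t^0,a_t^1\}$; write $a_t^{y_t}$ for its nominee. Next come the parties of all blocks ending at $t$, controlled by $i^\star$.

**GE voters.** The probe probabilities have a polynomially bounded common denominator. We can therefore represent the probe distribution exactly by a polynomial-size multiset.

For each time $t$, bit $b$ and probe $P$ in this multiset, create a voter $(t,b,P)$. Ahead of $w$, she lists exactly:

- the politician $a_t^b$;
- every politician carrying a main token of the form $((t,e),(b,\cdot))$;
- every politician carrying a token of $P$.

Let $n_0$ be the number of these voters, replicated so that $\delta n_0$ is an integer. Add $2\delta n_0$ voters who list $\bar w$ first. Since $J$ and $\kappa$ are constants, the construction takes polynomial time.

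**Correctness when $\Phi$ is true.** The voter follows Lemma 7 and nominates according to Lemma 8(1). All submitted records are prefixes of one record. Hence every load is at most $1$, and the main tokens at time $t$ have bit $y_t$.

Voter $(t,b,P)$ supports $w$ whenever $b\ne y_t$ and $P$ is missed. By Lemma 9, $w$ receives at least $(1-\delta)n_0/2$ votes. The rival $\bar w$ receives $2\delta n_0$. Every other nominee receives at most $(\delta+\kappa/(2T))n_0\le2\delta n_0$. The margin is therefore at least
$$\frac{(1-\delta)/2-2\delta}{1+2\delta}\ge\frac12-4\delta .$$

**Correctness when $\Phi$ is false.** We show that $v_a$ can hold $w$ to at most $\delta n_0$ votes, fewer than $\bar w$ receives. By Lemma 9, this bound holds for any slate with expected load at least $K$.

Suppose first that no valid record of length $T$ exists. By Lemma 8(2), the top block has expected auxiliary load above $1/\eta$. The overall expected load then exceeds $1/(2\eta(J+1))>K$, and we are done.

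Otherwise, valid records of every length up to $T$ exist. Once the parties of $B$ have nominated, let $z_B$ be a valid record of length $\max B$ for which these nominees carry as many prescribed tokens on $B\times[Q]$ as possible. The adversary plays the strategy of Lemma 7 against these records.

Consider a resulting slate with expected load below $K$. Let $L_B$ be the expected load under $\nu_B$. The mean main load is below $2K$. So is the mean of $L_B$ over a uniform level and a uniform block of that level.

The fraction of tokens prescribed by $z_B$ on $B\times[Q]$ that are not carried is at most $\eta(1+L_B)$. This follows from Lemma 8(2) if $L_B\le1/\eta$, and is trivial otherwise. Let $\mathrm{miss}(t,e)$ count the blocks $B\ni t$ whose prescribed token at $(t,e)$ is not carried. For uniform $(t,e)$,
$$\mathbb E[\mathrm{miss}(t,e)]\le(J+1)\eta(1+2K)=\delta.\tag{3}$$

Let $\mathrm{col}(t,e)$ count the pairs of distinct prefixes $z_B|t$, with $B\ni t$, whose codewords agree at $e$. Its mean is below $1/2$, and
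$$k_t\le\mathrm{load}(t,e)+\mathrm{miss}(t,e)+\mathrm{col}(t,e).$$
Thus $\sum_tk_t\le(2K+1)T$. By Lemma 7, at most $(2/J)(2K+2)T\le\delta T$ times are saved. By (3), at most $\delta T$ times have $\mathrm{miss}(t,e)\ge1$ for every $e$.

Take a time $t$ of neither kind. Some record $z_B$ with $B\ni t$ has bit $1-y_t$ at $t$, and some nominee carries one of its tokens for time $t$. So $w$ loses all voters $(t,1-y_t,P)$. It also loses all voters $(t,y_t,P)$, because $a_t^{y_t}$ is nominated.

Each of the remaining at most $2\delta T$ times gives $w$ at most $n_0/(2T)$ votes. The total is at most $\delta n_0$. ∎

*Proof of Theorems 1 and 2.*

*Membership.* Depth-first minimax computes $\mathrm{sh}^*$ and $\mathrm{mar}^*$ in polynomial space. Note that $\mathrm{sh}^*\ge\mathrm{mar}^*$. When $\beta\le2\alpha-1$ or $\mu>2/3$, Proposition 3 makes a greedy slate an NP certificate. When $\mu>1/2$, apply Proposition 4 with $\alpha=\mu$ and $5\varepsilon<2\mu-1$.

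*PSPACE-hardness (from QBF).* Theorem 5 handles $\mu<1/2$. If $\beta>2\alpha-1$, choose a rational $x$ with $\max(0,2\alpha-1)<x<\beta$. Replicate the electorate of Theorem 5, and add voters listing $w$ first until they form an $x$ fraction of the total. True formulas give $\mathrm{sh}^*\ge(1+x)/2-\varepsilon$, and false ones give $\mathrm{sh}^*\le x+\varepsilon$. For small $\varepsilon$, the first bound is at least $\alpha$ and the second is below $\beta$.

*NP-hardness (from circuit satisfiability).* This part is a routine covering reduction. Apply Lemma 8 to the set of satisfying inputs, with $\eta=1/K$, and let $i^\star$ control every party. Create $n_0$ voters representing the probes drawn from $\nu$. Each lists the politicians carrying a token of her probe, and then $w$. Add $2\delta n_0$ supporters of $\bar w$.

By Lemmas 8 and 9, a satisfiable circuit gives margin at least $(1-3\delta)/(1+2\delta)\ge1-5\delta$. For an unsatisfiable circuit, $w$ always loses strictly, with share at most $\delta$. Taking $\delta$ small covers all $\mu$, $\alpha$ and $\beta$. ∎

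**Summary.** By Proposition 3, an NP oracle suffices to approximate the unavoidable loss $1-\mathrm{sh}^*$ within a factor of two: find a greedy slate of minimum loss. By Theorem 5, every smaller constant factor is PSPACE-hard.

## 6 Conclusion

With list-based voters, zero costs and one favourite, the one-vote margin in [1] can be replaced by any constant below half the electorate. It cannot be replaced by a constant above one half unless PSPACE $\subseteq$ NQP. NP-hardness persists at every constant margin below one, so it is the extra difficulty of sequential play that ends at one half.

## 7 Future Work

**The remaining range.** We have not classified $\mu=1/2$. For $1/2<\mu\le2/3$, we do not know whether the problem is in NP.

**Small parties.** The parties in [1] have at most two politicians, whereas ours grow as $\mu$ approaches $1/2$. The threshold for a fixed party size is open.

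**Richer objectives.** Our upper bounds do not cover participation costs, or a voter who would be satisfied by any of several winners.

## References

[1] C. Cleveland, B. de Keijzer, M. Polukarov. The complexity of strategic behavior in primary elections. AAMAS 2026; arXiv:2602.10290.

[2] P. Faliszewski, L. Gourvès, J. Lang, J. Lesca, J. Monnot. How hard is it for a party to nominate an election winner? IJCAI 2016.

[3] K. Cechlárová, I. Schlotter. Necessary President in elections with parties. AAMAS 2026; arXiv:2602.10601.

[4] E. Hemaspaandra, L. Hemaspaandra, J. Rothe. The complexity of controlling candidate-sequential elections. *Theoretical Computer Science*, 2017.

[5] E. Elkind. Subgame-perfect Nash equilibria of plurality voting with abstention: a PSPACE-completeness result for restricted ballots. arXiv:2609.24292.

[6] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Probabilistically checkable debate systems and approximation algorithms for PSPACE-hard functions. STOC 1993.

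[7] A. Drucker. Efficient probabilistically checkable debates. APPROX–RANDOM 2011.

[8] A. Bishop, Y. Dodis. Interactive coding for interactive proofs. TCC 2016.

[9] L. Mualem, E. Elenberg, M. Feldman, A. Karbasi. Submodular minimax optimization: finding effective sets. arXiv:2305.16903.

[10] S. Hirahara, N. Ohsaka. Optimal PSPACE-hardness of approximating set cover reconfiguration. arXiv:2402.12645.

[11] E. Mossel, C. Umans. On the complexity of approximating the VC dimension. *Journal of Computer and System Sciences*, 2002.

[12] M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 1978.

[13] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[14] A. Shamir, IP = PSPACE; A. Shen, IP = PSPACE: simplified proof. Both in *Journal of the ACM* 39(4), 1992.

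[15] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 2006.

[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[17] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 1994.

[18] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 1990.

[19] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 1972.
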